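# A Short Proof of the Runtime Bounds for R-EDA under Large Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Coulom, Rolet, Sokolovska and Teytaud on expensive noisy optimization. The theorem says that on a fitness $c+\lambda\|x-x^*\|^p$, the algorithm R-EDA locates $x^*$ to precision $\epsilon$, with confidence $1-\delta$, in $\tilde O(\log(1/\delta)/\epsilon^{2p})$ evaluations. The geometric part of the proof reduces to the parallelogram law, and the probabilistic part to the maximal inequality for products of mean-one variables. No property of races and no Bernstein inequality is assumed. One computation gives the bound $O\big((c\,\epsilon^{-2p}+\epsilon^{-p})\log\frac1{\epsilon\delta}\big)$ for the unmodified algorithm. It covers (i) large and small noise together, and (ii) every exponent $p>0$.

**General Terms:** Theory

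**Keywords:** Noisy optimization, Bernstein races, runtime analysis

## 1. INTRODUCTION

In expensive noisy optimization, a fitness is observed only through random measurements, and the cost of a run is the number of measurements taken. A typical task is to tune a game-playing program from its wins and losses. The noise is called *small* if its variance vanishes at the optimum, and *large* otherwise.

### State of the art

Rolet and Teytaud [10, 11] introduced R-EDA, which shrinks a box around the optimum by racing three points, and analyzed it for $p=1$. Coulom et al. [3, Theorems 4 and 5] treated $p\ge2$. They obtained $\tilde O(\log(1/\delta)/\epsilon^{2p})$ evaluations in general, and $\tilde O(\log(1/\delta)/\epsilon^{p})$ when $c=0$. These are the two theorems proved here. The lower bound that [3] recalls from [10] is a separate result. Later work gave lower bounds under a locality assumption [4] and faster algorithms for Gaussian noise [2]. I know of no later proof of the bounds for R-EDA.

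The proof in [3] bounds the fitness gap between the three points using a projection, two symmetric cases and the minimization of an auxiliary function. It then quotes three properties of races from Mnih et al. [7]: correctness, and a halting bound for each noise regime. These rest on the empirical Bernstein inequality of Audibert et al. [1], whose proof needs concentration of both the sample mean and the sample variance.

The present proof keeps the outline of [3, 10]: bound the gap, bound one race, and sum over races. It is simpler in three ways:

- the gap comes from the parallelogram law, with no cases and no restriction on $p>0$ (Lemma 3);
- one deterministic halting bound serves both noise regimes (Lemma 2);
- the stopping rule is justified by one inequality for the logarithm, with no concentration bound for the sample variance (Lemma 1).

The last step uses the betting method, which goes back to Ville [12] and was developed for confidence bounds in [6, 8, 9, 13]. Closest to it are Orabona and Jun [9] and Waudby-Smith and Ramdas [13], who obtain empirical Bernstein bounds that hold uniformly in time. Quadratic lower bounds on the logarithm are standard in that literature; see also [5]. Lemma 1 adapts the method to the exact constants in R-EDA.

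## 2. FRAMEWORK

The domain is a closed axis-parallel box $X\subset\mathbb R^D$ with nonempty interior, containing an unknown point $x^*$. In the Scaled-Translated sphere (STS) model,

$$f(x)=c+\lambda\|x-x^*\|^p,\qquad c\ge0,\quad\lambda,p>0 .$$

Each evaluation at $x$ is a fresh independent draw from a law on $[0,1]$ that depends only on $x$ and has mean $f(x)$. In particular, $f\le1$ on $X$. The law need not be Bernoulli. As in [3], the dimension is fixed and $\tilde O$ hides factors logarithmic in $1/\epsilon$.

The only result from probability that we quote is the following.

**Ville's inequality [12].** *If $U_1,U_2,\dots$ are independent and nonnegative with mean $1$, then $P(\exists T:\ U_1\cdots U_T\ge A)\le1/A$ for every $A>0$.*

This is Markov's inequality for the product, stopped when it first reaches $A$.

### Races

A race samples three points, called arms, until two of them are separated. Algorithm 1 is the race of [3], with the same constants.

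> **Algorithm 1.** $\mathit{Bernstein}(x_1,x_2,x_3,\delta')$, where $0<\delta'<1$.
>
> In round $T=1,2,\dots$:
>
> 1. Evaluate each arm once. Let $\hat f_i$ and $\hat\sigma_i^2$ be the mean and variance (normalized by $1/T$) of the $T$ values seen at $x_i$.
> 2. Set
> $$L_T=\log\frac{\pi^2T^2}{2\delta'},\qquad w_T=\frac{3L_T}{T}+\max_i\hat\sigma_i\sqrt{\frac{2L_T}{T}} .$$
> 3. If $\hat f_j-\hat f_i\ge2w_T$ for some $i,j$, return $(\mathit{good},\mathit{bad})=(x_i,x_j)$.

For the analysis, imagine that sampling goes on after the race has returned. Call the race *accurate* if $|\hat f_i-f(x_i)|<w_T$ for all $i$ and all $T$.

**LEMMA 1.** (Races are accurate) *A race is accurate with probability at least $1-\delta'$.*

**Proof of Lemma 1.** For $y,m\ge k>0$,

$$\log y\ \ge\ \log m+\frac{y-m}{m}-\frac{(y-m)^2}{2km}. \tag{1}$$

Indeed, the left side minus the right side vanishes at $y=m$, and its derivative $(y-m)(y-k)/(kmy)$ has the sign of $y-m$ for $y>k$.

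Fix an arm and a sign. Let $Z_t\in[-1,1]$ be the error of the $t$-th evaluation of that arm, multiplied by that sign. For each integer $k\ge1$, put

$$W_T(k)=\prod_{t\le T}\Big(1+\frac{Z_t}{k+1}\Big).$$

By Ville's inequality, outside an event of probability at most $\sum_k\delta'/(\pi^2k^2)=\delta'/6$,

$$W_T(k)<\pi^2k^2/\delta'\qquad\text{for all }k\text{ and }T. \tag{2}$$

There are six choices of arm and sign, so it suffices to show that (2) keeps the mean $d$ of $Z_1,\dots,Z_T$ below $w_T$ for every $T$.

Suppose that $d\ge w_T$. Let $s^2$ be the empirical variance of $Z_1,\dots,Z_T$, which equals that of the arm. Put $\ell=L_T/T$ and $k=\lfloor s/\sqrt{2\ell}\rfloor+1$. Then

$$\frac{s^2}{2k}+(k+2)\ell\ \le\ \frac{s\sqrt{2\ell}}2+\Big(\frac{s\sqrt{2\ell}}2+3\ell\Big)\ \le\ d\ \le\ 1 . \tag{3}$$

Average (1) over the values $y=k+1+Z_t$, taking for $m$ their mean $k+1+d\le k+2$. The linear term cancels. Using $\log u\ge1-1/u$ and then (3), we get

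$$\frac{\log W_T(k)}{T}\ \ge\ \log\frac{m}{k+1}-\frac{s^2}{2km}\ \ge\ \frac{d-s^2/(2k)}{m}\ \ge\ \ell .$$

Eq. (3) also gives $T\ge kL_T\ge k\log(\pi^2/2)>k\sqrt2$. Hence $W_T(k)\ge\pi^2T^2/(2\delta')>\pi^2k^2/\delta'$, contradicting (2). $\square$

**LEMMA 2.** (Accurate races are correct and short) *Let $M=\max_if(x_i)$ and $\Delta=M-\min_if(x_i)$. Assume $\Delta>0$, and put $H=M/\Delta^2$. An accurate race halts within $1+256H\log(768H/\delta')$ rounds, and $f(\mathit{good})<f(\mathit{bad})$.*

**Proof of Lemma 2.** Each empirical difference is within less than $2w_T$ of the true difference. So any pair returned is correctly ordered, and $\Delta<4w_T$ in every round $T$ at which the race fails to halt.

Consider such a round, and write $w=w_T$ and $\ell=L_T/T$. Since evaluations lie in $[0,1]$, and $\Delta\le\min(4w,M)$,

$$\hat\sigma_i^2\le\hat f_i\le M+w\le5Mw/\Delta .$$

By the definition of $w$ and the inequality $\sqrt{ab}\le(a+b)/2$,

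$$w\le3\ell+\sqrt{w\cdot10M\ell/\Delta}\le w/2+8M\ell/\Delta .$$

Thus $\Delta<4w\le64M\ell/\Delta$, that is, $T<64HL_T\le128H\log(3T/\delta')$. Substituting $\log T\le T/(256H)+\log(256H)$ gives $T<256H\log(768H/\delta')$. $\square$

## 3. UPPER BOUNDS

Algorithm 2 is R-EDA as defined in [3], written in terms of the center of the current box.

> **Algorithm 2.** R-EDA with confidence parameter $\delta\in(0,1)$.
>
> Start from $B_0=X$. For $n=0,1,\dots$:
>
> 1. Let $m_n$ be the center of $B_n$. Choose a longest side, of length $2h_n$ and unit direction $e_n$.
> 2. Race the points $m_n-h_ne_n$, $m_n$, $m_n+h_ne_n$ with $\delta'=\delta_n:=6\delta/(\pi^2(n+1)^2)$.
> 3. Set $B_{n+1}=\{x\in B_n:\|x-\mathit{good}\|\le\|x-\mathit{bad}\|\}$.

The cut in step 3 is perpendicular to $e_n$ and lies midway between two arms. So $B_{n+1}$ is again a box, and the chosen side is multiplied by $1/4$, $1/2$ or $3/4$.

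**LEMMA 3.** (The arms are separated) *Put $\rho=\sqrt{D/(D+1)}$ and $\kappa=\lambda(1-\rho^p)$. If $x^*\in B_n$, then race $n$ has $\Delta>0$ and*

$$H\le\kappa^{-2}\big(c\,h_n^{-2p}+\lambda h_n^{-p}\big). \tag{4}$$

**Proof of Lemma 3.** Let $r=\|m_n-x^*\|$, so that $r^2\le Dh_n^2$. Let $R$ be the largest distance from an arm to $x^*$. By the parallelogram law, the squared distances from the two outer arms to $x^*$ have average $r^2+h_n^2$. Therefore

$$R^2\ge r^2+h_n^2, \tag{5}$$

which gives $R\ge h_n$ and $r\le\rho R$. Now $M=c+\lambda R^p$ and $\Delta\ge\lambda(R^p-r^p)\ge\kappa R^p$, and (4) follows. $\square$

**THEOREM 4.** (Runtime on the STS model) *There is a constant $K$, depending only on $D$, $p$, $\lambda$ and $X$, such that the following holds with probability at least $1-\delta$. Every box $B_n$ contains $x^*$, and for every $\epsilon\in(0,1/2]$, R-EDA reaches a box of diameter at most $\epsilon$ within*

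$$K\Big(\frac{c}{\epsilon^{2p}}+\frac1{\epsilon^{p}}\Big)\log\frac1{\epsilon\delta} \tag{6}$$

*evaluations. For $\delta\le 1/2$, this is $\tilde O(\log(1/\delta)/\epsilon^{2p})$, and it is $\tilde O(\log(1/\delta)/\epsilon^{p})$ if $c=0$.*

**Proof of Theorem 4.** Given the past, each race has fixed arms and fresh samples. By Lemma 1, the probability that race $n$ starts and is not accurate is at most $\delta_n$. Since $\sum_n\delta_n=\delta$, we may assume that every race that starts is accurate.

If $x^*\in B_n$, Lemmas 2 and 3 show that race $n$ halts with $f(\mathit{good})<f(\mathit{bad})$. Then $x^*$ is closer to $\mathit{good}$ than to $\mathit{bad}$, so $x^*\in B_{n+1}$. By induction, every race halts and every box contains $x^*$.

Consider the iterations whose box has diameter greater than $\epsilon$. They have $h_n>\eta:=\epsilon/(2\sqrt D)$. Among those that cut a given coordinate, each $h_n$ is at most $3/4$ of the preceding one. So there are $O(\log(1/\epsilon))$ such iterations. Summing backwards along each coordinate gives, for each fixed $q>0$,

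$$\sum_nh_n^{-q}\le D\eta^{-q}\sum_{j\ge0}(3/4)^{jq}=O(\epsilon^{-q}). \tag{7}$$

In these iterations, $1\le H=O(\epsilon^{-2p})$ and $n=O(\log(1/\epsilon))$. By Lemma 2, race $n$ therefore uses $O(H\log\frac1{\epsilon\delta})$ evaluations. Inserting (4), and applying (7) with $q=2p$ and $q=p$, gives (6). $\square$

The proof is now complete. Three remarks compare its scope with that of [3].

**Monotonic transformations.** The extension to other radial fitnesses noted in [3] follows in the same way. Let $f(x)=g(\|x-x^*\|)$, where $g$ is strictly increasing and $g(r)=c+\lambda r^p+o(r^p)$ at $0$. The proof of Lemma 3 needs only constants $\kappa',\lambda'>0$ such that

$$g(R)-g(\rho R)\ge\kappa'R^p\quad\text{and}\quad g(R)\le c+\lambda'R^p$$

for all distances $R$ that occur. The expansion provides them for $R$ below some $R_0>0$. For $R\ge R_0$, the second inequality follows from $g\le1$. The first holds because $[\rho R,R]$ contains a cell of a fixed finite grid, and $g$ increases by a positive amount on each cell. So Theorem 4 holds with $K$ depending also on $g$.

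**The gap lemma of [3].** For $p\ge2$, the map $t\mapsto t^{p/2}$ is superadditive, so (5) gives $\Delta\ge\lambda h_n^p$ at once. This is Lemma 3 of [3], apart from a factor $2$ stated there. The case $x^*=m_n$ shows that this factor must be dropped, which does not affect the rates.

**Sharpness for R-EDA.** The order of (6), including its logarithm, is attained. Take $X=[0,1]$ and $f(x)=c+x^p/2$ with $c\le1/2$. Let evaluations be Bernoulli at $0$ and exact elsewhere, and suppose that all races are accurate.

Every box then has the form $[0,a]$. The race that first reaches diameter at most $\epsilon$ has $a\le4\epsilon$, so $\Delta\le(4\epsilon)^p$. Only one arm is noisy, so at its halting round $2w_T<\Delta+w_T$, that is, $w_T<\Delta$. This implies

$$T>3L_T/\Delta\quad\text{and}\quad T>cL_T/(4\Delta^2).$$

The first inequality is immediate, and it implies the second if $\Delta>c/2$. If $\Delta\le c/2$, the noisy arm has $c/2\le\hat f\le3/4$, so $\hat\sigma^2=\hat f(1-\hat f)\ge c/8$, and the second follows from $w_T<\Delta$. Finally, $T>1/\Delta$ gives $L_T\ge\log(1/(\Delta\delta))$. For small $\epsilon$, this one race therefore costs a constant multiple of (6).

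## 4. CONCLUSION

The table lists the number of evaluations with which R-EDA reaches precision $\epsilon$ with confidence $1-\delta$.

| Fitness | Bound in [3] ($p\ge2$) | Theorem 4 ($p>0$) |
|---|---|---|
| $c+\lambda\Vert x-x^*\Vert^p$ | $\tilde O(\epsilon^{-2p}\log\frac1\delta)$ | $O((c\,\epsilon^{-2p}+\epsilon^{-p})\log\frac1{\epsilon\delta})$ |
| $\lambda\Vert x-x^*\Vert^p$ | $\tilde O(\epsilon^{-p}\log\frac1\delta)$ | $O(\epsilon^{-p}\log\frac1{\epsilon\delta})$ |

Both rows come from the same two facts. A race costs at most $M/\Delta^2$, up to a constant and a logarithm. The center of the box is closer to the optimum than the farthest arm, by a fixed factor.

Since (6) is attained, a better worst-case rate requires a different algorithm. Fitnesses without spherical symmetry, a question raised in [3], are not covered: a correct comparison then no longer tells which side of the cut contains the optimum.
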